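\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\raw}{\mathrm{raw}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\Spec}{\mathrm{Spec}}

\title{A Short Proof That Discretizing Rewards Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model should separate good responses from bad ones and give equally good responses the same score. \citet{source} proved that, for binary utility and Gaussian reward noise, thresholding the reward at the midpoint strictly improves the average of these two abilities, at every signal-to-noise ratio and every tolerance in $[0,1)$. Their proof treats three ranges of the signal-to-noise ratio, using a numerically located root, Mills' ratio estimates, and a table of interval bounds. We give one short argument for the whole range. It splits the error of the discretized reward into two terms, bounds both with the same Cauchy--Schwarz inequality, and finishes with the AM--GM inequality. The only numerical facts it needs are $e<4$ and $\pi>2$.
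\end{abstract}

\section{Introduction}

Reinforcement learning from a reward model acts on differences between scores, including differences between responses that are equally useful. \citet{source} call such spurious differences \emph{oversensitivity}. They evaluate a reward by the average of its \emph{discriminative ability} (ranking a better response higher) and its \emph{specificity} (tying responses of equal utility). Their main theoretical result is that a discretized reward beats the raw reward on this average.

They prove this in two noise models. Under bounded uniform noise (their Theorem~2.7), the discretized reward is perfect and the comparison is a calculation with a quadratic. The difficulty lies in the Gaussian model (their Theorem~D.9), where both rewards make mistakes. There they solve for the worst tolerance, substitute it into the difference of scores, and bound the resulting function of the signal-to-noise ratio $\rho$ on three ranges. For $\rho\le 2\sqrt{\log 2}$, they locate its minimizer numerically, between $1.204$ and $1.205$. For $\rho\ge4.2$, they estimate it with Mills' ratio. In between, they tabulate lower bounds on seven intervals.

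\textbf{We show that the Gaussian theorem follows from Cauchy--Schwarz and AM--GM, uniformly in $\rho$.} The total error of the raw reward has the form $A+2B$, and that of the discretized reward has the form $4q(1-q)+q^2$, where $A$, $B$ and $q$ are normal tail probabilities. At the tolerance most favorable to the raw reward, which we never need to compute, we prove
\[
q^2<AB \qquad\text{and}\qquad 4q(1-q)\le A(1-B)+2B .
\]
The sum of these two bounds is the theorem.

In \S\ref{sec:problem} we derive the error formulas and settle the uniform case. In \S\ref{sec:proof} we prove the Gaussian case. Both sections are self-contained.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Discriminative Ability, Specificity, and Total Error}

\paragraph{Definitions} We use the model of \citet{source}. Fix a prompt. A response $y$ has utility $u(y)\in\{0,1\}$ and raw reward $s\,u(y)+d+\eta(y)$, where $s>0$. The noise terms of the responses being compared are independent and identically distributed, with a law that does not depend on their utilities. Tolerances are measured in units of $s$, so we normalize to $s=1$ and $d=0$. The raw reward and its midpoint discretization are then
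\[
r_{\raw}(y)=u(y)+\eta(y),\qquad r_{\disc}(y)=\mathbf 1\bigl[r_{\raw}(y)>\tfrac12\bigr].
\]
For either reward $r$, a tolerance $\epsilon\in[0,1)$, and responses $a,b$, define
\begin{align*}
D_r(\epsilon)&=P\bigl(r(a)>r(b)+\epsilon \bigm| u(a)>u(b)\bigr), \tag*{\emph{(discriminative ability)}}\\
\Spec_r(\epsilon)&=P\bigl(|r(a)-r(b)|\le\epsilon \bigm| u(a)=u(b)\bigr). \tag*{\emph{(specificity)}}
\end{align*}
The combined score is $T_r=(D_r+\Spec_r)/2$. It is convenient to work with the \emph{total error}
\[
E_r=(1-D_r)+(1-\Spec_r)=2(1-T_r),
\]
so that $T_{\disc}-T_{\raw}=(E_{\raw}-E_{\disc})/2$.

\begin{proposition}
\label{prop:errors}
Suppose the noise has a symmetric density. Let $\eta,\eta'$ be independent copies of it, and put $q=P(\eta>\frac12)$. For every $\epsilon\in[0,1)$,
\[
E_{\raw}(\epsilon)=P(\eta-\eta'>1-\epsilon)+2P(\eta-\eta'>\epsilon),
\qquad
E_{\disc}(\epsilon)=4q(1-q)+q^2 .
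\]
\end{proposition}

\paragraph{Proof} The raw reward difference is distributed as $1+\eta-\eta'$ when $u(a)>u(b)$, and as $\eta-\eta'$ when $u(a)=u(b)$. The first formula follows because $\eta-\eta'$ has a symmetric density.

The discretized reward of a response differs from its utility with probability $q$, independently across responses. Since $\epsilon<1$, a pair of unequal utility is discriminated exactly when neither label is wrong. A pair of equal utility fails to tie exactly when one label is wrong and the other is right. Thus $E_{\disc}=1-(1-q)^2+2q(1-q)=4q(1-q)+q^2$. \qed

\subsection{Under bounded uniform noise, discretization removes all error}

For completeness we include the elementary case, Theorem~2.7 of \citet{source}. The calculation is essentially theirs.

\begin{theorem}
\label{thm:uniform}
If $\eta\sim\mathrm{Unif}(-\frac12,\frac12)$, then for every $\epsilon\in[0,1)$,
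\[
T_{\disc}(\epsilon)=1,\qquad T_{\raw}(\epsilon)=\tfrac56-\tfrac34\bigl(\epsilon-\tfrac23\bigr)^2 .
\]
In particular, the gain from discretization is at least $\frac16$, and it tends to $\frac12$ as $\epsilon\to0$.
\end{theorem}

\paragraph{Proof} Here $q=0$, and $P(\eta-\eta'>v)=(1-v)^2/2$ for $v\in[0,1]$. Proposition~\ref{prop:errors} gives $E_{\disc}=0$ and $E_{\raw}=\frac12\epsilon^2+(1-\epsilon)^2=\frac13+\frac32(\epsilon-\frac23)^2$. \qed

\subsection{Under Gaussian noise, both errors are built from normal tails}

Now let $\eta\sim\mathcal N(0,1/\rho^2)$, where $\rho>0$ is the signal-to-noise ratio. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$ for the tail. Set
\[
\alpha=\frac{(1-\epsilon)\rho}{\sqrt2},\qquad \beta=\frac{\epsilon\rho}{\sqrt2},\qquad t=\frac\rho2=\frac{\alpha+\beta}{\sqrt2}.
\]
Since $\eta-\eta'\sim\mathcal N(0,2/\rho^2)$, Proposition~\ref{prop:errors} becomes
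\begin{equation}
\label{eq:errors}
E_{\raw}=Q(\alpha)+2Q(\beta),\qquad E_{\disc}=4Q(t)\Phi(t)+Q(t)^2 .
\end{equation}
Changing the tolerance moves $(\alpha,\beta)$ along the segment $\alpha+\beta=\sqrt2\,t$ in the nonnegative quadrant, and leaves $E_{\disc}$ fixed.

\subsection{Related formulations}

The model, the theorems, and the score formulas behind \eqref{eq:errors} are due to \citet{source}. So is the idea of passing to the worst tolerance. We know of no other proof of their Gaussian theorem.

Our analytic tools are classical. The polar integral for $Q$ below is the formula of \citet{craig}. Bounding the normal integral through the Gaussian measure of a square goes back at least to \citet{polya}. Both polar integrals that we use are special values of the $T$-function of \citet{owen}, and \citet{simon} give an equivalent formula for $Q^2$. The log-convexity of $z\mapsto Q(\sqrt z)$ is also known (see, e.g., \citealp[Appendix~F]{rassouli}), and it already yields the bound $q^2\le AB$. Proposition~\ref{prop:product} is the usual Cauchy--Schwarz proof of log-convexity for a mixture of exponentials, with the cross term retained. Our contribution is the two-term comparison in Proposition~\ref{prop:main}, which uses that cross term.

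\section{Comparison via \textit{Cauchy--Schwarz}}
\label{sec:proof}

\subsection{One product inequality covers both terms of the discretized error}

\begin{proposition}
\label{prop:product}
Let $\alpha,\beta\ge0$ and $t=(\alpha+\beta)/\sqrt2>0$. For each of the functions $f=Q$ and $f=Q\Phi$,
\[
f(t)^2<e^{-\alpha\beta}f(\alpha)f(\beta).
\]
\end{proposition}

\paragraph{Proof} Write a standard Gaussian vector in the plane as $(X,Y)=(R\cos\Theta,R\sin\Theta)$. Then $\Theta$ is uniform on $(-\pi,\pi]$ and independent of $R$, and $P(R>v)=e^{-v^2/2}$ for $v\ge0$. So for $z\ge0$ and $0<\omega\le\pi/2$,
\[
P\bigl(X>z,\ |\Theta|<\omega\bigr)=\frac1\pi\int_0^\omega g_z(\theta)\,d\theta,
\qquad\text{where } g_z(\theta)=\exp\Bigl(-\frac{z^2}{2\cos^2\theta}\Bigr).
\]
For $\omega=\pi/2$ this probability is $Q(z)$. For $\omega=\pi/4$ it is, by symmetry, a quarter of the probability of lying outside the square $[-z,z]^2$, namely $\frac14\bigl(1-(1-2Q(z))^2\bigr)=Q(z)\Phi(z)$. In both cases, therefore, $f(z)=\frac1\pi\int_0^\omega g_z$ with $\omega$ independent of $z$.

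Since $t^2=\frac12\alpha^2+\frac12\beta^2+\alpha\beta$,
\[
g_t=\sqrt{g_\alpha g_\beta}\,\exp\Bigl(-\frac{\alpha\beta}{2\cos^2\theta}\Bigr)\le e^{-\alpha\beta/2}\sqrt{g_\alpha g_\beta}.
\]
Integrating and applying Cauchy--Schwarz gives $f(t)\le e^{-\alpha\beta/2}\sqrt{f(\alpha)f(\beta)}$. If $\alpha\beta>0$, the pointwise bound is strict for $\theta>0$. If $\alpha\beta=0$, then $\alpha\ne\beta$, so $g_\alpha/g_\beta$ is not constant and Cauchy--Schwarz is strict. \qed

\subsection{The two bounds add up to the raw error}

\begin{proposition}
\label{prop:main}
Let $\alpha,\beta\ge0$ and $t=(\alpha+\beta)/\sqrt2>0$. Then
\[
4Q(t)\Phi(t)+Q(t)^2<Q(\alpha)+2Q(\beta).
\]
\end{proposition}

\paragraph{Proof} Fix $t$. We may assume that $(\alpha,\beta)$ minimizes the right side on the compact segment $\alpha+\beta=\sqrt2\,t$, $\alpha,\beta\ge0$. Then $\alpha=0$ or $\beta\ge1$. Otherwise, moving in the direction $(-1,1)$ would stay on the segment and change the right side at the rate
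\[
\varphi(\alpha)-2\varphi(\beta)<\varphi(0)-2\varphi(1)=\varphi(0)\bigl(1-2/\sqrt e\bigr)<0 .
\]
It follows that $\alpha\le\alpha\beta$. As $2\varphi\le\sqrt{2/\pi}<1$, we obtain
\begin{equation}
\label{eq:cross}
2\Phi(\alpha)\le1+\alpha\le1+\alpha\beta\le e^{\alpha\beta}.
\end{equation}

Put $A=Q(\alpha)$ and $B=Q(\beta)$. Proposition~\ref{prop:product} with $f=Q$ gives
\begin{equation}
\label{eq:first}
Q(t)^2<AB .
\end{equation}
Proposition~\ref{prop:product} with $f=Q\Phi$, followed by \eqref{eq:cross} and AM--GM, gives
\begin{equation}
\label{eq:second}
4Q(t)\Phi(t)\le4\sqrt{e^{-\alpha\beta}\,\Phi(\alpha)\,AB(1-B)}\le2\sqrt{A(1-B)\cdot2B}\le A(1-B)+2B .
\end{equation}
The right sides of \eqref{eq:first} and \eqref{eq:second} sum to $A+2B$. \qed

\subsection{Discretization improves the combined score at every noise level}

We now obtain Theorem~D.9 of \citet{source}.

\begin{theorem}
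\label{thm:gaussian}
Under Gaussian noise, for every $\rho>0$ and every $\epsilon\in[0,1)$,
\[
T_{\disc}(\epsilon)-T_{\raw}(\epsilon)>0 .
\]
As $\rho\to\infty$, this gain tends to $0$ for each fixed $\epsilon\in(0,1)$, and so does its infimum over $\epsilon\in[0,1)$.
\end{theorem}

\paragraph{Proof} The gain equals $(E_{\raw}-E_{\disc})/2$, which is positive by \eqref{eq:errors} and Proposition~\ref{prop:main}. For fixed $\epsilon\in(0,1)$, all of $\alpha,\beta,t$ tend to infinity with $\rho$, so both errors in \eqref{eq:errors} tend to $0$. The infimum of the gain lies between $0$ and its value at $\epsilon=\frac12$, so it also tends to $0$. \qed

\begin{remark}[zero tolerance]
The vanishing limit in \citet{source} is established at the worst-case tolerance, that is, for the infimum above. It does not extend to the fixed tolerance $\epsilon=0$. There $E_{\raw}=Q(\rho/\sqrt2)+1\to1$, and the gain tends to $\frac12$.
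\end{remark}

\section{Limitations}

We keep the hypotheses of the original theorems: two utility classes, independent noise with the same law in both classes, and a threshold at the true midpoint. Nothing here addresses thresholds estimated from data, or the quality of policies trained on either reward.

The proof uses the rotational symmetry of the Gaussian law, and some assumption beyond symmetry and log-concavity of the noise is necessary. Take $\eta\sim\mathrm{Unif}(-1,1)$ and $\epsilon=\frac34$. Then $q=\frac14$, and $P(\eta-\eta'>v)=(2-v)^2/8$ for $v\in[0,2]$. Proposition~\ref{prop:errors} gives $E_{\raw}=\frac{99}{128}<\frac{104}{128}=E_{\disc}$, so in this example the raw reward has the better score.

\section{Conclusion}

Under Gaussian noise, the total error of a discretized reward is $4Q\Phi+Q^2$, evaluated at half the signal-to-noise ratio. The functions $Q$ and $Q\Phi$ are integrals of one kernel over two ranges of angles, so they satisfy the same product inequality. At the best tolerance for the raw reward, the two resulting bounds sum to the raw error. This proves the theorem of \citet{source} at every signal-to-noise ratio, with no numerical evaluation of the normal distribution function.

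\end{document}
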